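\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem*{remark*}{Remark}

\newcommand{\sr}{s_{\rm r}}
\newcommand{\qr}{q_{\rm r}}
\newcommand{\fr}{f_{\rm r}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\thr}{\theta^{\rm r}}
\newcommand{\tf}{t_{\rm f}}

\title{Exponential Tracking at Every Gain for Safe Solutions of the Stefan Problem with Moving Boundary Dynamics of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies trajectory tracking for the one-dimensional one-phase Stefan problem whose interface responds to the heat flux through $n\ge0$ first-order lags with time constants $\varepsilon_i$. For $n=1$, Koga and Krstic obtained exponential tracking of Gevrey references by energy shaping, with a sufficiently large gain and an unspecified rate. We prove exponential tracking for every gain $c>0$ and every $n$, including the classical case $n=0$. The reference needs only a bounded input, a temperature not below melting, a mild condition on its initial state, and a finite final position $\bar s$. The estimate covers all closed-loop solutions that do not fall below the melting temperature, which the known energy condition guarantees. It holds at every rate below $\min\{c,\alpha\pi^2/(4\bar s^2),1/\varepsilon_1,\dots,1/\varepsilon_n\}$, and at this rate when the minimum is attained once. For nonnegative reference inputs, no faster rate holds uniformly in the initial time. Finally, the energy condition is removed: if the initial heat is less than that needed to melt up to $\bar s$, a delayed controller with a small enough gain, which may cool, tracks every such reference safely and exponentially.
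\end{abstract}

\section{INTRODUCTION}

The Stefan problem describes melting and solidification by a heat equation on a domain whose boundary is moved by the heat flux. In casting and crystal growth, this boundary should follow a prescribed motion, while the actuator acts only at the opposite end of the material.

Regulation to a fixed position is well developed. Koga, Diagne, and Krstic proved exponential stabilization by backstepping \cite{KDK}, and input-to-state stability and sampled-data control were treated in \cite{KKK}. A second-order interface law modeling thermal inertia was introduced and stabilized in \cite{KK25}, where a third-order law is also outlined.

Less is known for time-varying references. Dunbar et al.\ constructed reference solutions by power series \cite{DPRM}. Petrus et al.\ introduced feedback of the enthalpy error, with exponential decay of that scalar error and asymptotic convergence of the state \cite{PBT}, and later extended it to output feedback \cite{P22}. Flatness-based tracking was developed in \cite{Eck}, and local exact controllability to trajectories was proved in \cite{BFS}. The closest work is that of Koga and Krstic \cite{KK26}. For the second-order law and a Gevrey reference, their Theorem~1 gives exponential decay of an $L^2$ tracking error for all gains above a threshold $c^*$. Neither the threshold nor the rate is identified. Their Lyapunov argument relies on the inertia, and they explain why the corresponding estimate is unavailable for the classical Stefan condition.

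A tracking controller must also be safe, in the sense that the liquid never falls below the melting temperature. This is usually secured by keeping the heat input nonnegative \cite{KDK,KK23}, which in \cite{KK26} follows from a condition on the initial energy. That condition can conflict with $c\ge c^*$. For a given initial state, it fails at all large gains if the feedforward input is negative at some positive time, as it is in the simulation of \cite{KK26}.

This paper strengthens the theorem of \cite{KK26}. We treat interface laws made of $n\ge0$ lags, and safe references with bounded input and a finite final position $\bar s$ (Assumption~\ref{ass:ref}).
\begin{itemize}
\item Theorem~\ref{thm:main} gives exponential tracking for all safe closed-loop solutions, at every gain and in every $L^p$ norm. The rate is explicit, and the constant stays bounded as the inertia vanishes.
\item Theorem~\ref{thm:opt} shows that no nonnegative input improves on the rate obtained at large gains, among estimates that are uniform in the initial time.
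\item Theorem~\ref{thm:cool} removes the energy condition for all initial states with too little heat to melt up to $\bar s$, at the price of a waiting time and an explicit upper bound on the gain. Theorem~\ref{thm:heat} determines when heating alone suffices for these states.
\end{itemize}
The proofs combine the energy balance with the maximum principle. This combination goes back to the finite-time stability theory of Cannon, Douglas, and Hill \cite{CD,CH}. To reach infinite time, we show that the interface error drives the temperature error only through the slope of the reference profile, and that this slope is always summable in time.

\section{PROBLEM STATEMENT}

\subsection{Stefan Problem with a Moving Boundary of Arbitrary Order}

The liquid occupies $[0,s(t)]$ in a material of length $L$, and its temperature obeys
\begin{gather*}
T_t=\alpha T_{xx},\qquad -kT_x(0,t)=q_{\rm c}(t),\qquad T(s(t),t)=T_{\rm m},\\
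\prod_{i=1}^n\Big(1+\varepsilon_i\frac{d}{dt}\Big)\dot s(t)=-\beta T_x(s(t),t),
\end{gather*}
with $\alpha,k,\beta,\varepsilon_i>0$. The classical problem is $n=0$, the model of \cite{KK26} is $n=1$, and the third-order model of \cite{KK25} is $n=2$. Put $\theta=\beta(T-T_{\rm m})/\alpha$, $q=\beta q_{\rm c}/k$, $y_0=s$, and $y_i=y_{i-1}+\varepsilon_i\dot y_{i-1}$. The system becomes
\begin{gather}
\theta_t=\alpha\theta_{xx},\qquad -\alpha\theta_x(0,t)=q(t),\qquad \theta(s(t),t)=0,\label{eq:heat}\\
\varepsilon_i\dot y_{i-1}=y_i-y_{i-1}\quad(1\le i\le n),\qquad \dot y_n=f:=-\alpha\theta_x(s(t),t).\label{eq:chain}
\end{gather}
It starts at a time $t_0\ge0$. Each $y_{i-1}$ is a weighted average of its initial value and the past of $y_i$:
\begin{equation}\label{eq:avg}
y_{i-1}(t)=e^{-(t-t_0)/\varepsilon_i}y_{i-1}(t_0)+\int_{t_0}^t\varepsilon_i^{-1}e^{-(t-\tau)/\varepsilon_i}y_i(\tau)\,d\tau .
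\end{equation}

We extend $\theta$ by zero for $x>s(t)$ and evenly to $x<0$. The symbol $\|\cdot\|_p$ denotes the norm of $L^p(0,\infty)$. Inputs are bounded and measurable. For a solution, we require that $\theta$ is continuous, the $y_i$ are locally Lipschitz, $\theta_x$ is continuous up to the interface for $t>t_0$, and \eqref{eq:heat} holds in the distributional form
\begin{equation}\label{eq:dist}
\theta_t-\alpha\theta_{xx}=2q\,\delta_0-f\,(\delta_{s(t)}+\delta_{-s(t)}),
\end{equation}
where $\delta_z$ is the Dirac mass at $x=z$. A solution is called \emph{safe} if $\theta\ge0$. The other physical constraint, $s<L$, will be verified for each controller. The following assumption is in force for all initial states.

\begin{assum}\label{ass:init}
At the initial time, $0<y_0\le\dots\le y_n$, the profile $\theta$ is continuous, and $0\le\theta\le K_0(s-x)$ on $[0,s]$ for some $K_0>0$.
\end{assum}

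For $n=1$, this follows from Assumptions 1 and 2 of \cite{KK26}. Define the energy
\begin{equation*}
E(t)=\int_0^{s(t)}\theta(x,t)\,dx+y_n(t).
\end{equation*}
For $n=1$, we have $kE/\beta=\frac k\alpha\int_0^s(T-T_{\rm m})dx+\frac k\beta(s+\varepsilon_1\dot s)$. This is the energy of \cite{KK26}, including the factor $k/\alpha$ that the conservation law requires and that appears in \cite{KK25}.

Replacing $t$ by $\alpha t$ reduces the problem to $\alpha=1$. \emph{Theorems are stated for general $\alpha$. Lemmas, propositions, and proofs use $\alpha=1$.}

\begin{lemma}\label{lem:exist}
For each input there is a unique maximal safe solution, defined either on $[t_0,\infty)$ or on a bounded interval $[t_0,\tf]$. In the latter case, $\theta(0,\tf)=0$. If $q\ge0$ on $[t_0,t']$, the solution exists up to $t'$. Its state satisfies Assumption~\ref{ass:init} at every time.
\end{lemma}

The proof is given in the Appendix.

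\begin{lemma}\label{lem:basic}
Along a safe solution, each $y_i$ is nondecreasing, $y_0\le\dots\le y_n\le E$, and
\begin{equation}\label{eq:balance}
\dot E=q,\qquad \int_{t_0}^t(E-y_n)\,d\tau=\int_{t_0}^t\|\theta\|_1\,d\tau\le\tfrac12s(t)^2E(t).
\end{equation}
If the solution is safe for all time, the $y_i$ have a common limit. If $E$ has a finite limit, the two limits agree.
\end{lemma}

\begin{proof}
Safety gives $f\ge0$, so $y_n$ is nondecreasing. If $y_i$ is nondecreasing, \eqref{eq:avg} gives $y_{i-1}\le y_i$. Then $y_{i-1}$ is nondecreasing, and by \eqref{eq:avg} it has the same limit as $y_i$.

Testing \eqref{eq:dist} with $1$ gives $\dot E=q$. Testing with $x^2/2$ gives
\[
\frac d{dt}\int_0^s\frac{x^2}{2}\theta\,dx=\|\theta\|_1-\frac{s^2}{2}\dot y_n .
\]
Integration yields the inequality in \eqref{eq:balance}. If $E$ has a finite limit, this inequality makes $E-y_n$ integrable, so $y_n$ has the same limit.
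\end{proof}

\subsection{Safe Trajectory Tracking}

Reference quantities carry the index ${\rm r}$.

\begin{assum}\label{ass:ref}
The reference is a safe solution of \eqref{eq:heat}--\eqref{eq:chain} on $[0,\infty)$ whose initial state satisfies Assumption~\ref{ass:init}, and $\sr(t)\to\bar s<L$. We fix $K>0$ with $|\qr|\le K$ and $\alpha\thr(x,0)\le K(\sr(0)-x)$ on $[0,\sr(0)]$.
\end{assum}

The input $\qr$ may be discontinuous and may change sign. Write $u=\theta-\thr$, and let a tilde denote the other errors, as in $\tilde s=s-\sr$. The tracking error is measured by
\begin{equation*}
N_p(t)=\|u(\cdot,t)\|_p+\sum_{i=0}^n|\tilde y_i(t)|,\qquad 1\le p\le\infty .
\end{equation*}
The sum controls $\tilde s$ and its first $n$ derivatives. Note that $|\tilde E|\le N_1$.

\textbf{Problem:} Choose $q$ so that $\theta\ge0$, $s\le\bar s$, and $N_p(t)\to0$, and determine the rate of convergence.

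\section{CONTROL DESIGN}

\subsection{Feedforward Control}

The feedforward input is $\qr$. It may come from the series of \cite{DPRM,KK26}: the references of \cite{KK26}, with the uniform gradient bound used there, satisfy Assumption~\ref{ass:ref}. It may also come from a forward solution of the model. We need only the following consequences of Assumption~\ref{ass:ref}.

For $0<a\le\sr(0)/2$, define
\begin{equation*}
\kappa(t)=\sup_{a\le x<\sr(t)}\frac{\thr(x,t)}{\sr(t)-x},\qquad
\Sigma(t_0)=\sum_{j=0}^\infty\ \sup_{[t_0+j,\,t_0+j+1]}\kappa .
\end{equation*}

\begin{lemma}\label{lem:ref}
Under Assumption~\ref{ass:ref}:
\begin{enumerate}
\item[(a)] $\thr\le K(\sr-|x|)^+$ and $0\le\fr\le\kappa\le K$;
\item[(b)] $\|\thr(\cdot,t)\|_1\to0$, $\Er(t)\to\bar s$, and $\sr(0)\le\Er\le\bar s+K\bar s^2/2$;
\item[(c)] $\Sigma(t_0)\le C(a,K,\bar s)$ for all $t_0\ge0$, and $\Sigma(t_0)\to0$ as $t_0\to\infty$.
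\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $(\partial_t-\partial_x^2)K(\sr-|x|)=K\dot s_{\rm r}+2K\delta_0\ge2\qr\delta_0$. The maximum principle in $|x|<\sr(t)$ gives the first bound, and the others follow.

(b) The bounds on $\Er$ follow from (a) and Lemma~\ref{lem:basic}. By \eqref{eq:balance}, $\int_0^\infty\|\thr\|_1dt\le C(K,\bar s)$. The integrand has the bounded derivative $\qr-\fr$, so it tends to zero. Hence $\Er\to\bar s$.

(c) By \eqref{eq:dist}, $\thr$ is a nonnegative subsolution of the heat equation on the whole half-line $x>0$. The interior $L^1$--$L^\infty$ estimate for such functions \cite{Lieb} gives $\thr(x,t)\le C(a)\int_{t-1}^t\|\thr\|_1d\tau$ for $x\ge a$ and $t\ge1$. Thus, for fixed $t\ge2$,
\[
S:=\sup_{x\ge a,\ t-1\le\tau\le t}\thr(x,\tau)\le C(a)\int_{t-2}^t\|\thr\|_1\,d\tau .
\]
The polynomial
\begin{equation}\label{eq:H}
H_\ell(x,\tau)=1-\tau+\tfrac12(\ell^2-x^2)
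\end{equation}
solves the heat equation. On $[-\ell,\ell]\times[0,1]$ it is nonnegative, with $H_\ell(x,0)\ge1$ and $H_\ell(x,1)\le\ell(\ell-|x|)$.

Take $\ell=\sr(t)\ge2a$. Since $\sr$ is nondecreasing, $\thr(\ell,\tau)=0$ for $\tau\le t$. Comparison on $[a,\ell]\times[t-1,t]$ gives
\[
\thr(x,\tau)\le S\big[H_\ell(x,\tau-t+1)+(\ell-x)/a\big].
\]
At $\tau=t$, this yields $\kappa(t)\le(\bar s+1/a)S\le C\int_{t-2}^t\|\thr\|_1d\tau$. Sum over unit intervals, using $\kappa\le K$ for $t<2$.
\end{proof}

\subsection{Energy-Shaping Control and Safety}

We use the controller of \cite{KK26}, which is an enthalpy feedback in the spirit of \cite{PBT}:
\begin{equation}\label{eq:control}
q(t)=\qr(t)-c\,\tilde E(t),\qquad c>0 .
\end{equation}
By \eqref{eq:balance},
\begin{equation}\label{eq:Edecay}
\tilde E(t)=\tilde E(t_0)e^{-c(t-t_0)} .
\end{equation}
The closed-loop input is therefore a known bounded function of time, and Lemma~\ref{lem:exist} applies. This input is nonnegative under the following condition.

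\begin{assum}\label{ass:energy}
$\qr(t)\ge c\tilde E(t_0)e^{-c(t-t_0)}$ for $t\ge t_0$.
\end{assum}

This is the first of the two inequalities in Assumption 6 of \cite{KK26}. The second is not needed.

\begin{proposition}\label{prop:safe}
Let Assumptions~\ref{ass:init} and \ref{ass:ref} hold. Every closed-loop solution that is safe on $[t_0,\infty)$ satisfies $\dot s\ge0$ and $s\le\bar s<L$. Under Assumption~\ref{ass:energy}, the closed-loop solution is safe on $[t_0,\infty)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:ref}(b) and \eqref{eq:Edecay} give $E\to\bar s$, so $s$ increases to $\bar s$ by Lemma~\ref{lem:basic}. The last claim follows from Lemma~\ref{lem:exist}.
\end{proof}

\section{STABILITY ANALYSIS}

We now state the main result. Let
\begin{equation*}
\lambda=\frac{\alpha\pi^2}{4\bar s^2},\qquad
\mu_0=\min\Big\{\lambda,\frac1{\varepsilon_1},\dots,\frac1{\varepsilon_n}\Big\},\qquad
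\mu=\min\{c,\mu_0\}.
\end{equation*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:init} and \ref{ass:ref} hold, and let $n\ge0$ and $c>0$ be arbitrary. Take $0<b<\mu$. If exactly one entry of the list $c,\lambda,1/\varepsilon_1,\dots,1/\varepsilon_n$ equals $\mu$, then $b=\mu$ is also allowed. There is a constant $M$ such that, for every $t_0\ge0$, every solution of \eqref{eq:heat}, \eqref{eq:chain}, \eqref{eq:control} that is safe on $[t_0,\infty)$ satisfies
\begin{align}
N_p(t)&\le Me^{-b(t-t_0)}N_p(t_0),\qquad 1\le p\le\infty,\label{eq:main}\\
N_\infty(t)&\le M\big(1+(t-t_0)^{-1/2}\big)e^{-b(t-t_0)}N_1(t_0)\label{eq:smooth}
\end{align}
for $t>t_0$. In particular, these estimates hold under Assumption~\ref{ass:energy}. The constant $M$ depends only on $\alpha,c,b,n,K,\sr(0),\bar s$ and the $\varepsilon_i$. It can be chosen independently of the $\varepsilon_i$ in the range $\max_i\varepsilon_i\le1/(2\lambda)$.
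\end{theorem}

In the norm of \cite{KK26}, the theorem reads as follows.

\begin{corollary}\label{cor:Phi}
In Theorem~\ref{thm:main}, let $n=1$ and $t_0=0$. Suppose, as in \cite{KK26}, that $T^{\rm r}(\cdot,t)$ is defined on $[\sr(t)-\bar s,\sr(t)]$ with a uniformly bounded gradient. Then
\[
\Phi(t):=\int_0^{s(t)}\big(T(x,t)-T^{\rm r}(x-\tilde s(t),t)\big)^2dx+\tilde s(t)^2+\dot{\tilde s}(t)^2
\]
satisfies $\Phi(t)\le\bar M\Phi(0)e^{-2bt}$, with $\bar M$ independent of the initial state.
\end{corollary}

\begin{proof}
The shift changes the reference profile by at most $C|\tilde s|$, and $\varepsilon_1\dot{\tilde s}=\tilde y_1-\tilde y_0$. Hence $C^{-1}N_2^2\le\Phi\le CN_2^2$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Reference Error System and Barriers}

For a time interval $I=[t',t'']$, put
\[
d=\max_I|\tilde s|,\qquad \bar E=\max_I|\tilde E|,\qquad \bar q=\|\tilde q\|_{L^\infty(I)},\qquad w=\bar E+\sqrt{\bar E\bar q}.
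\]

\begin{lemma}\label{lem:barrier}
Suppose that on $I$ we have $s,\sr\le\ell$, $|\fr|\le\gamma$, and $|\thr|\le\gamma d$ for $|x|\ge s(t)$.
\begin{enumerate}
\item[(a)] If $P\ge0$ is a continuous solution of the heat equation on $[-\ell,\ell]\times I$ with $P(\cdot,t')\ge|u(\cdot,t')|$, then $|u|\le P+5w+\gamma d$ there.
\item[(b)] Let $\gamma>0$ and $\rho=1/(112\gamma)$. If $t''-t'\le\rho^2$, $\sr(t'')-\sr(t')\le\rho$, and $d\le\rho$, then
\[
\|u(\cdot,t)\|_1\le\|u(\cdot,t')\|_1+5\ell w+d/2,\qquad t\in I .
\]
\end{enumerate}
Both statements also hold, with $w=0$, for any two solutions of \eqref{eq:heat} alone, of any sign, that have the same input and nondecreasing Lipschitz boundaries.
\end{lemma}

\begin{proof}
Let $\Gamma(x,\tau)=(\pi\tau)^{-1/2}e^{-x^2/(4\tau)}$ and
\begin{equation}\label{eq:V}
V(x,t)=\int_0^{t-t'}\Gamma(x,\tau)\,\tilde q(t-\tau)\,d\tau ,
\end{equation}
so that $V_t-V_{xx}=2\tilde q\delta_0$. If $\tilde q=0$, then $V=0$. Otherwise, split the integral at $\tau_0=\bar E/\bar q$. The part $\tau<\tau_0$ is at most $2\bar q\sqrt{\tau_0/\pi}$ in absolute value. In the remaining part, integrate by parts using $\tilde q=\dot{\tilde E}$. Since $\Gamma(x,\cdot)$ is unimodal, this part is at most $2\bar E\sup_{\tau\ge\tau_0}\Gamma\le2\bar E/\sqrt{\pi\tau_0}$. Hence
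\[
|V|\le4\sqrt{\bar E\bar q/\pi}\le\tfrac52w .
\]
In the open set $|x|<s(t)$, \eqref{eq:dist} gives the error equation
\begin{equation}\label{eq:error}
(\partial_t-\partial_x^2)(u-V)=\fr\,(\delta_{\sr}+\delta_{-\sr}).
\end{equation}
Let $\eta\ge0$ solve the heat equation, with $\eta\ge1$ for $|x|\ge\min\{s,\sr\}$. Define
\[
W=P+\tfrac52w+\gamma\big[d\,\eta-(|x|-\sr(t))^+\big].
\]
Since $\dot s_{\rm r}\ge0$,
\[
(\partial_t-\partial_x^2)W=\gamma\dot s_{\rm r}\mathbf 1_{\{|x|>\sr\}}+\gamma(\delta_{\sr}+\delta_{-\sr})\ge|\fr|(\delta_{\sr}+\delta_{-\sr}).
\]
The bracket in $W$ is nonnegative for $|x|\le s$, so $W\ge|u-V|$ at $t=t'$. The same inequality holds on $|x|=s$. Indeed, if $s\ge\sr$, then $u=0$ there. If $s<\sr$, then $|u|=|\thr|\le\gamma d$ and the bracket is at least $d$.

By \eqref{eq:error}, the continuous functions $\pm(u-V)-W$ are distributional subsolutions in $|x|<s(t)$. The maximum principle, which extends to such functions by mollification, gives
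\begin{equation}\label{eq:eta}
|u|\le P+5w+\gamma d\,\eta\qquad\text{for }|x|\le s(t).
\end{equation}
For $|x|>s(t)$, we have $|u|=|\thr|\le\gamma d$. Taking $\eta=1$ proves (a).

For (b), let $P$ be the heat evolution of $|u(\cdot,t')|$ on $\mathbb R$, which preserves the $L^1$ norm. Put $x_1=\sr(t')-d$, so that $x_1\le\min\{s,\sr\}$ on $I$, and take
\[
\eta=2\cosh(x/\rho)\exp\big(-x_1/\rho+(t-t')/\rho^2\big).
\]
Then $\eta\ge1$ for $|x|\ge x_1$. Since $s-x_1\le3\rho$, we have $\int_0^s\eta\,dx\le e^4\rho$. The region $x>s$ contributes at most $\gamma d^2\le\gamma d\rho$ to $\|u\|_1$. Integrating \eqref{eq:eta} and using $(e^4+1)\gamma\rho<1/2$ proves (b).
\end{proof}

Part (b) bounds the growth of the interface error over a unit of time.

\begin{lemma}\label{lem:unit}
Let $\ell\ge\bar s$. If $t''-t'\le1$ and a safe solution satisfies $s\le\ell$ on $I$, then $d\le C(K,\ell)\,(N_1(t')+w)$.
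\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ref}(a), we may take $\gamma=K$. Divide $I$ into at most $m=m(K,\ell)$ pieces, each of length at most $\rho^2$, on each of which $\sr$ increases by at most $\rho$. Put
\[
D=\max\{\|u\|_1,|\tilde y_0|,\dots,|\tilde y_n|\},\qquad g=(1+5\ell)w .
\]
On a piece starting at $\tau$, let $d_t=\max_{[\tau,t]}|\tilde s|$, and suppose that $d_t\le\rho$. Lemma~\ref{lem:barrier}(b) and the inequality
\begin{equation}\label{eq:yn}
|\tilde y_n|\le|\tilde E|+\|u\|_1
\end{equation}
bound both $\|u\|_1$ and $|\tilde y_n|$ on $[\tau,t]$ by $D(\tau)+g+d_t/2$. By \eqref{eq:avg}, started at $\tau$, every $|\tilde y_i|$ obeys the same bound. Therefore
\[
d_t\le2(D(\tau)+g),\qquad D(t)+g\le3(D(\tau)+g).
\]
Let $A=3^m(D(t')+g)$. If $A<\rho$, continuity and induction over the pieces show that $d_t$ never reaches $\rho$, and $d\le A$. If $A\ge\rho$, then $d\le\ell\le\ell A/\rho$.
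\end{proof}

\subsection{Input-to-State Estimate}

The next estimate does not depend on the choice of controller. Fix $\ell\ge\bar s$ and put $\lambda_\ell=\pi^2/(4\ell^2)$. Let $U$ solve the heat equation on $(-\ell,\ell)$ with zero boundary values and $U(\cdot,t_0)=|u(\cdot,t_0)|$. The standard semigroup bounds are
\begin{equation}\label{eq:U}
\begin{aligned}
\|U(\cdot,t)\|_p&\le Ce^{-\lambda_\ell(t-t_0)}\|u(\cdot,t_0)\|_p,\\
\|U(\cdot,t)\|_\infty&\le C\big(1+(t-t_0)^{-1/2}\big)e^{-\lambda_\ell(t-t_0)}\|u(\cdot,t_0)\|_1 .
\end{aligned}
\end{equation}
Let $t_j=t_0+j$. Denote by $d_j,w_j$ the values of $d,w$ on $I_j=[t_j,t_{j+1}]$, where the last interval is truncated if the solution ends at a finite time. Put
\[
F_m=N_1(t_0)+\sum_{j<m}e^{\nu j}w_j .
\]

\begin{proposition}\label{prop:iss}
Let Assumptions~\ref{ass:init} and \ref{ass:ref} hold. Let $\nu>0$ be at most each entry of the list $\lambda_\ell,1/\varepsilon_1,\dots,1/\varepsilon_n$, and equal to at most one entry. Consider a safe solution, on a bounded or unbounded time interval, with $s\le\ell$. Suppose that $s(t)\ge a$ for $t\ge t_J$, where $0<a\le\sr(0)/2$. Then
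\begin{align}
d_m&\le Ce^{-\nu m}F_{m+1},\label{eq:dm}\\
N_p(t)&\le\|U(\cdot,t)\|_p+Ce^{-\nu(t-t_0)}F_m,\qquad t_{m-1}<t\le t_m .\label{eq:iss}
\end{align}
The constant depends only on $\ell,\nu,a,J,K,n$ and the $\varepsilon_i$. It is independent of the $\varepsilon_i$ when $\max_i\varepsilon_i\le1/(2\nu)$.
\end{proposition}

\begin{proof}
Set $\gamma_j=K$ for $j<J$, and $\gamma_j=\sup_{I_j}\kappa$ for $j\ge J$. By Lemma~\ref{lem:ref}, Lemma~\ref{lem:barrier} applies on $I_j$ with $\gamma=\gamma_j$, and
\begin{equation}\label{eq:sum}
\sum_j\gamma_j\le JK+\Sigma(t_0)\le C .
\end{equation}

\emph{Step 1: the temperature error.} Let $\phi(x)=\cos(\pi x/(2\ell))$. The polynomial \eqref{eq:H} satisfies $H_\ell(\cdot,1)\le\ell^2\phi$. Suppose that $|u|\le U+A_j\phi+B_j$ at time $t_j$, with $A_j,B_j\ge0$. This holds for $j=0$ with $A_0=B_0=0$. Lemma~\ref{lem:barrier}(a) gives, on $I_j$,
\[
|u|\le U+A_je^{-\lambda_\ell(t-t_j)}\phi+B_jH_\ell(x,t-t_j)+5w_j+\gamma_jd_j .
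\]
We may therefore take
\[
A_{j+1}=e^{-\lambda_\ell}A_j+\ell^2B_j,\qquad B_{j+1}=5w_j+\gamma_jd_j .
\]
Solving this recursion yields
\begin{equation}\label{eq:point}
|u(x,t)|\le U(x,t)+C\sum_{t_j<t}(w_j+\gamma_jd_j)\,e^{-\lambda_\ell(t-t_j)} .
\end{equation}

\emph{Step 2: the interface error.} By \eqref{eq:yn}, \eqref{eq:U}, and \eqref{eq:point},
\[
|\tilde y_n(t)|\le CN_1(t_0)e^{-\lambda_\ell(t-t_0)}+C\sum_{t_j<t}(w_j+\gamma_jd_j)\,e^{-\lambda_\ell(t-t_j)} .
\]
Apply \eqref{eq:avg} for $i=n,\dots,1$. Each resulting term is a convolution of exponentials in which every entry of the list $\lambda_\ell,1/\varepsilon_1,\dots,1/\varepsilon_n$ occurs at most once. After multiplication by $e^{\nu\tau}$, all factors are bounded on $\tau>0$, and all but at most one are integrable. Each convolution is thus at most $Ce^{-\nu\tau}$.

If $\max_i\varepsilon_i\le1/(2\nu)$, each weighted kernel $\varepsilon_i^{-1}e^{(\nu-1/\varepsilon_i)\tau}$ has integral at most $2$, and the weighted exponential on which these kernels act is at most $1$. The last constant is then at most $2^n$.

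Together with \eqref{eq:point}, this gives, for $t_{m-1}<t\le t_m$,
\begin{equation}\label{eq:loop}
N_p(t)\le\|U(\cdot,t)\|_p+Ce^{-\nu(t-t_0)}\Big(F_m+\sum_{j<m}\gamma_je^{\nu j}d_j\Big).
\end{equation}

\emph{Step 3: closing the loop.} Use \eqref{eq:loop} with $p=1$ and $t=t_m$, and apply Lemma~\ref{lem:unit} on $I_m$. We obtain
\[
e^{\nu m}d_m\le CF_{m+1}+C\sum_{j<m}\gamma_je^{\nu j}d_j .
\]
For $m=0$, this is Lemma~\ref{lem:unit} itself. Since $F_m$ is nondecreasing, the discrete Gronwall inequality gives $e^{\nu m}d_m\le CF_{m+1}\exp(C\sum_j\gamma_j)$. With \eqref{eq:sum}, this proves \eqref{eq:dm}. Substituting \eqref{eq:dm} into \eqref{eq:loop} and using \eqref{eq:sum} again proves \eqref{eq:iss}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:safe}, we may take $\ell=\bar s$. Let $a=\sr(0)/4$. We first bound $J$ independently of the solution and of $t_0$. Lemma~\ref{lem:ref}(b) and \eqref{eq:Edecay} give
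\[
E(t)\ge4a-(\bar s+K\bar s^2/2)\,e^{-c(t-t_0)} .
\]
Thus $E\ge3a$ after a uniformly bounded time. By \eqref{eq:balance}, $\int_{t_0}^\infty(E-y_n)dt\le\bar s^3/2$, so $y_n\ge2a$ at most $\bar s^3/(2a)$ time units later. By \eqref{eq:avg} and monotonicity,
\[
y_{i-1}(t+\tau)\ge(1-e^{-\tau/\varepsilon_i})\,y_i(t).
\]
Hence $s\ge a$ after a further time depending only on $n$ and an upper bound for the $\varepsilon_i$. This bounds $J$.

Next we choose $\nu$. If $\max_i\varepsilon_i\le1/(2\lambda)$ or $n=0$, take $\nu=\lambda$. Otherwise, take $\nu\in(b,\mu_0)$ when $b<\mu_0$, and $\nu=\mu_0$ when $b=\mu_0$. In each case, the hypothesis on $b$ makes $\nu$ admissible in Proposition~\ref{prop:iss}, with $b\le\min\{\nu,c\}$ and $b<\max\{\nu,c\}$.

By \eqref{eq:Edecay}, $w_j\le(1+\sqrt c)N_1(t_0)e^{-cj}$. Summing a geometric series gives $e^{-\nu m}F_m\le Ce^{-bm}N_1(t_0)$. Then \eqref{eq:iss} becomes
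\[
N_p(t)\le\|U(\cdot,t)\|_p+Ce^{-b(t-t_0)}N_1(t_0).
\]
Since $N_1\le\max\{1,\bar s\}N_p$, the bounds \eqref{eq:U} give \eqref{eq:main} and \eqref{eq:smooth}. \hfill$\square$

\section{LIMITS OF SAFE TRACKING}

\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass:ref} hold. Fix a state satisfying Assumption~\ref{ass:init} with $\theta\not\equiv0$ and $E<\bar s$. Suppose that, for every large $t_0$, some input $q\ge0$ applied to this state from time $t_0$ achieves $N_1(t)\le Me^{-b(t-t_0)}$, with $M,b>0$ independent of $t_0$. Then $b\le\mu_0$. Moreover, for every reference with $\qr\ge0$, the conclusion of Theorem~\ref{thm:main} is false for each $b>\mu$.
\end{theorem}

\begin{proof}
Since $N_1\to0$, each $y_i$ increases to $\bar s$. Let $R=\|\theta\|_1+\sum_i(\bar s-y_i)$. By Lemmas~\ref{lem:basic} and \ref{lem:ref}(b), for each fixed $\tau\ge0$,
\begin{equation}\label{eq:R}
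\limsup_{t_0\to\infty}R(t_0+\tau)\le Me^{-b\tau}.
\end{equation}
From \eqref{eq:avg} and $y_i\le\bar s$, we get $\bar s-y_{i-1}(t_0+\tau)\ge(\bar s-E(t_0))e^{-\tau/\varepsilon_i}$. Hence $b\le1/\varepsilon_i$.

Fix $\ell\in(s(t_0),\bar s)$, and choose $\tau_1>0$ with $Me^{-b\tau_1}<\bar s-\ell$. By \eqref{eq:R}, for large $t_0$ we have $s>\ell$ from time $t_0+\tau_1$ on. Evolve the initial profile by the heat equation with zero boundary values, first on $|x|<s(t_0)$ for a time $\tau_1$, and afterwards on $|x|<\ell$. Since $q\ge0$, the result lies below $\theta$.

As a function of the elapsed time $\tau$, this lower bound does not depend on $t_0$. Its first Fourier coefficient on $(-\ell,\ell)$ is positive, so its $L^1$ norm is at least $C^{-1}e^{-\pi^2\tau/(4\ell^2)}$ for $\tau\ge\tau_1$. By \eqref{eq:R}, $b\le\pi^2/(4\ell^2)$. Letting $\ell\uparrow\bar s$ gives $b\le\lambda$.

If $\qr\ge0$, the fixed state satisfies Assumption~\ref{ass:energy} for all large $t_0$, because then $\tilde E(t_0)<0$. Its error $N_p(t_0)$ is bounded in $t_0$. Thus \eqref{eq:main} forces $b\le\mu_0$. By \eqref{eq:Edecay} and $|\tilde E|\le N_1$, it also forces $b\le c$.
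\end{proof}

For a constant reference, the system is time invariant, so the same conclusions hold for the single initial time $t_0=0$. Theorem~\ref{thm:opt} makes no claim about inputs that cool.

\subsection{Tracking Without the Energy Condition}

Assumption~\ref{ass:energy} can be dropped if the controller \eqref{eq:control} is engaged late enough, after a short heating pulse. The input may then be negative, and safety has to be proved directly.

\begin{theorem}\label{thm:cool}
Let Assumptions~\ref{ass:init} and \ref{ass:ref} hold. Let $0<c<\mu_0$, $\sigma>0$, and $h=\sigma/(4K)$. There is a time $t_*$, independent of the state, with the following property. If $t_0\ge t_*$, $s(t_0)\ge\sigma$, and $E(t_0)\le\bar s-\sigma$, then the input
\[
q=\qr+K\quad\text{on }[t_0,t_0+h),\qquad q=\qr-c\tilde E\quad\text{on }[t_0+h,\infty)
\]
gives a safe solution on $[t_0,\infty)$, with $s\le\bar s$ and $N_\infty(t)=O(e^{-ct})$.

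In particular, from any initial state with $E(0)<\bar s$, safe exponential tracking is achieved by taking $\sigma=\min\{s(0),\bar s-E(0)\}$ and $q=0$ until $t_*$.
\end{theorem}

\begin{proof}
Choose $\ell>\bar s$ and $\nu$ with $c<\nu<\min\{\lambda_\ell,\mu_0\}$, and let $a=\min\{\sigma,\sr(0)/2\}$. Take $t_*$ so large that $\bar s-\sigma/4\le\Er\le\ell$ on $[t_*,\infty)$. The constants below do not depend on $t_0$, on the state, or on $\tf$.

We have $-\ell\le\tilde E(t_0)\le-3\sigma/4$, and so $\tilde E(t_0+h)\le-\sigma/2$. Hence, along the maximal safe solution,
\begin{equation}\label{eq:two}
C^{-1}e^{-c(t-t_0)}\le\tilde q(t)\le Ce^{-c(t-t_0)},\qquad -Ce^{-c(t-t_0)}\le\tilde E(t)<0 .
\end{equation}
In particular, $s\le E\le\Er\le\ell$. Since $N_1(t_0)\le C$ and $w_j\le Ce^{-cj}$, Proposition~\ref{prop:iss} with $J=0$ gives $d_j\le Ce^{-cj}$.

Suppose that the safe solution ends at $\tf<\infty$. Since $q\ge0$ during the pulse, $\tf\ge t_0+h$. Let $v$ solve \eqref{eq:heat} on the actual domain $|x|<s(t)$, with input $\tilde q$ and initial value $\theta(\cdot,t_0)$. Then $\theta-v$ has input $\qr$ and zero initial value.

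The proof of \eqref{eq:point} used only Lemma~\ref{lem:barrier}(a). It therefore applies to the pair $\theta-v$, $\thr$, with $w_j=0$. Together with \eqref{eq:U} and $\tf-t_0\ge h$, it gives
\[
|(u-v)(0,\tf)|\le C\big(\|\thr(\cdot,t_0)\|_1+\Sigma(t_0)\big)e^{-c(\tf-t_0)} .
\]
On the other hand, $v\ge0$. Let $G(\tau)>0$ be the Dirichlet heat kernel of $(-a,a)$ with both spatial arguments equal to zero. Comparison on $(-a,a)$ and \eqref{eq:two} give
\[
v(0,\tf)\ge2\int_0^hG(\tau)\,\tilde q(\tf-\tau)\,d\tau\ge C^{-1}e^{-c(\tf-t_0)} .
\]
By Lemma~\ref{lem:ref}, $\|\thr(\cdot,t_0)\|_1+\Sigma(t_0)\to0$ as $t_0\to\infty$. For $t_*$ large enough, we obtain $\theta(0,\tf)\ge u(0,\tf)>0$, which contradicts Lemma~\ref{lem:exist}.

The solution is thus safe for all time. Proposition~\ref{prop:safe} and Theorem~\ref{thm:main}, applied from time $t_0+h$ with $b=c$, finish the proof.
\end{proof}

\begin{remark*}
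The conclusion extends to every initial state from which some input gives a safe solution on $[0,\infty)$ with $\sup s<\bar s$. Lemma~\ref{lem:ref}(b), applied to that solution, gives $E\to\sup s$, so one may follow that input until Theorem~\ref{thm:cool} applies. Conversely, safe tracking requires a safe solution with $\sup s=\bar s$. Only the borderline case is left undecided. The time $t_*$ may be long, and no bound proportional to the error at time zero is claimed.
\end{remark*}

\subsection{Tracking by Heating Alone}

If the actuator cannot cool, $E$ is nondecreasing. We then track the envelope $E_*(t)=\inf_{\tau\ge t}\Er(\tau)$, which is Lipschitz and increases to $\bar s$, by the law
\begin{equation}\label{eq:switch}
q=\begin{cases}\dot E_*+c\,(E_*-E),&E\le E_*,\\ 0,&E>E_*.\end{cases}
\end{equation}

\begin{theorem}\label{thm:heat}
Let Assumptions~\ref{ass:init} and \ref{ass:ref} hold, with $t_0=0$ and $c>0$.
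\begin{enumerate}
\item[(a)] If $E(0)>\bar s$, no input $q\ge0$ achieves $N_1\to0$. If $E(0)\le\bar s$, the law \eqref{eq:switch} gives $q\ge0$, $\theta\ge0$, $s\le\bar s$, and $N_\infty\to0$.
\item[(b)] Let $E(0)<\bar s$. Some input $q\ge0$ makes $N_1$ decay exponentially if and only if $\Er-E_*$ decays exponentially. In that case, \eqref{eq:switch} makes $N_\infty$ decay exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q\ge0$. If $N_1\to0$, then $E$ increases to $\bar s$, so $E(0)\le\bar s$. Also, $\Er(t)-\Er(\tau)\le\tilde E(\tau)-\tilde E(t)$ for $\tau\ge t$. Hence
\[
0\le\Er(t)-E_*(t)\le2\sup_{\tau\ge t}N_1(\tau).
\]
This proves both necessity statements.

The right side of \eqref{eq:switch} is nonincreasing in $E$, so $\dot E=q$ has at most one forward solution. That solution is
\[
E=\begin{cases}E_*+(E(0)-E_*(0))e^{-ct},&E(0)\le E_*(0),\\ \max\{E(0),E_*\},&E(0)>E_*(0).\end{cases}
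\]
The input is bounded and nonnegative, so the solution is safe. If $E(0)\le\bar s$, then $E\to\bar s$, and $s$ increases to $\bar s$ by Lemma~\ref{lem:basic}. Proposition~\ref{prop:iss} applies with $\ell=\bar s$, any $\nu\in(0,\mu_0)$, and a finite $J$. Since $\tilde q$ is bounded and $\tilde E\to0$, we have $w_j\to0$, and \eqref{eq:iss} gives $N_\infty\to0$.

If $E(0)<\bar s$, then $E-E_*=O(e^{-ct})$. If $\Er-E_*$ also decays exponentially, then so do $\tilde E$, $w_j$, and, by \eqref{eq:iss}, $N_\infty$.
\end{proof}

\section{EXAMPLES}

The simulation in \cite{KK26} uses zinc, for which $\alpha\approx4.5\times10^{-5}$ m$^2$/s, with $\varepsilon_1=10$ s, $\bar s=0.15$ m, and $c=0.002$ s$^{-1}$. Here $\lambda\approx0.005$ s$^{-1}$ and $1/\varepsilon_1=0.1$ s$^{-1}$, so $\mu=c$ is attained once. For safe solutions, Corollary~\ref{cor:Phi} gives $\Phi(t)\le\bar M\Phi(0)e^{-0.004t}$, with $t$ in seconds. The exponent $\mu$ grows with the gain up to about $0.005$ s$^{-1}$, beyond which it is set by diffusion.

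The restriction on the endpoint $b=\mu$ cannot simply be dropped. Take $n=1$, a constant reference, $c=1/\varepsilon_1<\lambda$, and $E(0)<\bar s$. Then $\bar s-y_1\ge|\tilde E(0)|e^{-ct}$, and \eqref{eq:avg} gives $\bar s-s(t)\ge|\tilde E(0)|\,ct\,e^{-ct}$.

\section*{APPENDIX: PROOF OF LEMMA~\ref{lem:exist}}

We use Lemmas~\ref{lem:basic} and \ref{lem:barrier}, neither of which relies on Lemma~\ref{lem:exist}. Enlarge $K_0$ so that it also bounds $|q|$ and the initial values of $(y_i-y_{i-1})/\varepsilon_i$. Put $E(t)=E(t_0)+\int_{t_0}^tq\,d\tau$.

Let $\mathcal S$ be the set of Lipschitz curves $s$ with the given initial value and $0\le\dot s\le K_0$. For $s\in\mathcal S$, subtracting the potential \eqref{eq:V} of $q$ turns \eqref{eq:heat} into a Dirichlet problem on $|x|<s(t)$. By the linear theory for Lipschitz boundaries \cite{CH,Can}, there is a unique continuous solution $\theta$, and $\theta_x$ is continuous up to the interface for $t>t_0$. Comparison as in Lemma~\ref{lem:ref}(a) gives
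\begin{equation}\label{eq:apriori}
|\theta|\le K_0(s-|x|)^+,\qquad |f|\le K_0 .
\end{equation}
The function $z=E-\int_0^s\theta\,dx$ satisfies $\dot z=f$. Define $y_n(t)=\max_{[t_0,t]}z$, and then define $y_{n-1},\dots,y_0$ by \eqref{eq:avg}. The derivatives also satisfy \eqref{eq:avg}, so $0\le\dot y_i\le K_0$. Thus $s\mapsto y_0$ maps $\mathcal S$ into itself.

Let $\rho=1/(112K_0)$. Suppose that two curves agree up to a time $t'$, and let $d$ be their largest difference on the next interval of length $\min\{\rho^2,\rho/K_0\}$. Then $d\le\rho$. By Lemma~\ref{lem:barrier}(b) with $\gamma=K_0$ and $w=0$, the corresponding functions $z$ differ by at most $d/2$. The running maximum and \eqref{eq:avg} do not increase this difference. The contraction principle on successive intervals gives a unique fixed point on $[t_0,\infty)$.

For this fixed point, let $\tf$ be the supremum of the times up to which $\theta(0,\cdot)\ge0$. Up to $\tf$, the maximum principle gives $\theta\ge0$. Hence $f\ge0$ and $y_n=z$, so we have a safe solution. Conversely, every safe solution has a nondecreasing boundary by Lemma~\ref{lem:basic}, satisfies \eqref{eq:apriori}, and therefore coincides with the fixed point.

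If $\tf<\infty$, continuity gives $\theta(0,\tf)=0$. If $q\ge0$ on $[t_0,t']$, then $\theta$ is a supersolution in $|x|<s(t)$ during that time, so $\theta\ge0$ and $\tf\ge t'$. Finally, \eqref{eq:apriori} and Lemma~\ref{lem:basic} show that Assumption~\ref{ass:init} persists. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{KDK} S. Koga, M. Diagne, and M. Krstic, ``Control and state estimation of the one-phase Stefan problem via backstepping design,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 2, pp. 510--525, 2019.

\bibitem{KKK} S. Koga, I. Karafyllis, and M. Krstic, ``Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design,'' \emph{Automatica}, vol. 127, 109538, 2021.

\bibitem{KK25} S. Koga and M. Krstic, ``Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025, arXiv:2510.06571.

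\bibitem{DPRM} W. B. Dunbar, N. Petit, P. Rouchon, and P. Martin, ``Motion planning for a nonlinear Stefan problem,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 9, pp. 275--296, 2003.

\bibitem{PBT} B. Petrus, J. Bentsman, and B. G. Thomas, ``Enthalpy-based feedback control algorithms for the Stefan problem,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012, pp. 7037--7042.

\bibitem{P22} B. Petrus, Z. Chen, H. El-Kebir, J. Bentsman, and B. G. Thomas, ``Solid boundary output feedback control of the Stefan problem: The enthalpy approach,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 6, pp. 3485--3500, 2023.

\bibitem{Eck} S. Ecklebe, F. Woittennek, C. Frank-Rotsch, N. Dropka, and J. Winkler, ``Toward model-based control of the vertical gradient freeze crystal growth process,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 30, no. 1, pp. 384--391, 2022.

\bibitem{BFS} J. A. B\'arcena-Petisco, E. Fern\'andez-Cara, and D. A. Souza, ``Exact controllability to the trajectories of the one-phase Stefan problem,'' arXiv:2204.04750, 2022.

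\bibitem{KK26} S. Koga and M. Krstic, ``Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics,'' arXiv:2605.25084, 2026.

\bibitem{KK23} S. Koga and M. Krstic, ``Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 12, pp. 7195--7208, 2023.

\bibitem{CD} J. R. Cannon and J. Douglas, Jr., ``The stability of the boundary in a Stefan problem,'' \emph{Ann. Scuola Norm. Sup. Pisa (3)}, vol. 21, no. 1, pp. 83--91, 1967.

\bibitem{CH} J. R. Cannon and C. D. Hill, ``Existence, uniqueness, stability, and monotone dependence in a Stefan problem for the heat equation,'' \emph{J. Math. Mech.}, vol. 17, pp. 1--19, 1967.

\bibitem{Lieb} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{Can} J. R. Cannon, \emph{The One-Dimensional Heat Equation}. Addison-Wesley, 1984.

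\end{thebibliography}

\end{document}
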